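# STOCHASTIC APPROXIMATION WHEN THE DIRECTION OF ADJUSTMENT IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the multivariate Robbins–Monro problem for a linearly bounded, possibly discontinuous, regression function that satisfies a strong form of Blum's condition only after multiplication by an unknown matrix $A$. The errors are i.i.d. with covariance matrix $\Sigma$. An iterated least squares scheme, tuned by bounds on the constants of the problem, has expected cost at most $(1+o(1))\operatorname{tr}(A\Sigma A')\log n$ for all such $A$ at once. For normal errors, knowledge of $A$ cannot improve this constant in the worst case. For spherical normal errors and a fixed, sufficiently large growth constant, we determine the order of the minimax cost in all dimensions and sample sizes. A logarithmic bound is also proved when $A$ changes slowly with the distance from the root.

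**1. Introduction.** Suppose that the response to a factor level $X_n\in R^p$ is

$$Y_n=f(X_n)+\varepsilon_n, \tag{1.1}$$

where $f$ is an unknown Borel map of $R^p$ into itself with root $\theta$. The errors are i.i.d. with mean zero and covariance matrix $\Sigma$, and we write $\sigma^2=\operatorname{tr}\Sigma$. A procedure chooses each level from the earlier observations, possibly with randomization. Following Lai and Robbins (1979), we judge it by its *cost*

$$K_n=\sum_{k=1}^n\|X_k-\theta\|^2 .$$

Blum (1954) proved convergence of the Robbins–Monro recursion under a positivity condition on $(x-\theta)'f(x)$. Wei (1987) objected that this condition tells the experimenter how to turn a response into an adjustment. There are two candidate directions when $p=1$, but infinitely many when $p>1$. He assumed instead, as had Nevelson and Hasminskii (1973), that the Jacobian $\dot f$ is bounded and Lipschitz and that

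$$\dot f(x)\dot f(y)'+\dot f(y)\dot f(x)'\quad\text{is uniformly positive definite.} \tag{1.2}$$

By estimating $B=\dot f(\theta)$ from finite differences, he obtained $K_n\sim\operatorname{tr}\{B^{-1}\Sigma(B^{-1})'\}\log n$ a.s. Ruppert (1985) also dispensed with Blum's condition by estimating a Jacobian.

These results exchange knowledge of the direction for smoothness, and they leave open what the direction itself is worth. To isolate that question, assume only that, for all $x$,

$$\|f(x)\|\le\kappa\|x-\theta\|, \tag{1.3}$$

$$(x-\theta)'Af(x)\ge\|x-\theta\|^2, \tag{1.4}$$

where $\kappa\ge1$ and the matrix $A$ is unknown. We call any such $A$ a *direction* for $f$. Given a bound on its operator norm, we may arrange that $\|A\|\le1$ by changing the unit of response.

Wei's assumptions imply (1.3) and (1.4). Indeed, if $x-\theta=B'v$, integration of (1.2) along a segment gives $v'f(x)\ge c\|v\|^2$, so a multiple of $B^{-1}$ is a direction. In general, however, $f$ may be discontinuous away from $\theta$ and have no derivative at $\theta$, and finite differences need not say anything about $A$.

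We show that it is enough to fit a linear model, although it is false, and to move to its root with a cap on the step. Given $\kappa$ and a bound on $\sigma^2$, this scheme satisfies

$$EK_n\le\operatorname{tr}(A\Sigma A')\Big\{\log(1+n)+p\log\Big(1+\frac{\log(1+n)}p\Big)\Big\}+C_\kappa\,p\,(\|X_1-\theta\|^2+\sigma^2) \tag{1.5}$$

for every $n$ and every direction with $\|A\|\le1$, the bound being used for $\sigma^2$ in the last term. Thus it finds the cost of the best direction, with the exact constant. For spherical normal errors and large $\kappa$, the factor $p$ in the last term cannot be avoided.

Iterated least squares goes back to Anderson and Taylor (1976). Lai and Robbins (1982) showed that it can fail, even for a linear model, when the levels are confined to a fixed interval. Liu (2026) treats least squares self-tuning for linear plants with an unknown scalar gain, and Besbes and Zeevi (2015) use a misspecified linear fit in a scalar pricing problem. Among other approaches, averaging [Polyak and Juditsky (1992)] needs a stable Jacobian. The online Jacobian learning of Jiang and Mokhtari (2024) needs smoothness and monotonicity. The methods of van Erven and Koolen (2016) and Yu, Banerjee and Ritov (2025) adapt to the strength of the signal, with its direction known. We know of no earlier bound of the form (1.5) under (1.3) and (1.4).

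Section 2 contains the lower bounds, and Section 3 collects inequalities for least squares. The scheme is defined in Section 4, where we prove (1.5), find the order of the minimax cost, and give an almost sure result that needs no knowledge of any constant. In Section 5 the direction is allowed to turn as $x$ approaches $\theta$, so that no single matrix need satisfy (1.4), even locally.

**2. Lower bounds for the cost.** Let $\mathscr C(\kappa,R)$ be the class of Borel functions satisfying (1.3) and (1.4) with some $\|\theta\|\le R$ and some $\|A\|\le1$. Put

$$\psi=\min\{nR^2,\ p(R^2+\sigma^2)\}+\sigma^2\log(1+nR^2/\sigma^2). \tag{2.1}$$

THEOREM 1. *Let the errors be normal with $\Sigma$ nonsingular, and let $R>0$.*

(i) *If $f(x)=A^{-1}(x-\theta)$ with $A$ known, then every procedure satisfies*

$$\liminf_{n\to\infty}\frac1{\log n}\sup_{\|\theta\|\le R}EK_n\ge\operatorname{tr}(A\Sigma A').$$

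(ii) *There are absolute constants $c>0$ and $\kappa_0$ such that, if $\Sigma=(\sigma^2/p)I$ and $\kappa\ge\kappa_0$, then for all $p$, all $n$ and every procedure,*

$$\sup_{f\in\mathscr C(\kappa,R)}EK_n\ge c\psi .$$

Conditions (1.3) and (1.4) force $\|A^{-1}\|\le\kappa$. The linear function in (i) therefore satisfies them whenever any function does with the same $A$ and $\kappa$.

The proof uses two lemmas. The first is a case of the van Trees inequality [Gill and Levit (1995)].

LEMMA 1. *Let $t$ have density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. Every estimator of $t$ from $k\ge0$ independent $N(t,v)$ observations has Bayes mean squared error at least $(\pi^2/a^2+k/v)^{-1}$.*

The second says that it is expensive to find an approximate null vector of a random matrix. Let $\delta=10^{-3}$, $p\ge1000$, $r=\lceil\delta p\rceil$ and $q=p-r$. Let $G_0$ be a $q\times p$ matrix of independent $N(0,1/p)$ variables, let $w$ be an independent uniform unit vector, and set

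$$G=G_0(I-ww').$$

The kernel of $G$ has dimension $r$ a.s. The law of $(w,G)$ is invariant under $(w,G)\mapsto(Ow,GO')$ for orthogonal $O$. Hence, given $G$, the vector $w$ is uniform on the unit sphere of the kernel. Let $\Pi$ be the orthogonal projection on the kernel, and let

$$\mathscr N=\{x:\|\Pi x\|^2>\|x\|^2/5\}.$$

Suppose that one observes $Z_k=Gx_k+\eta_k$, with independent $N(0,s^2I)$ errors $\eta_k$. Let $\mathscr F_k$ be generated by $Z_1,\dots,Z_k$ and an independent randomization, and let $x_k$ be $\mathscr F_{k-1}$-measurable.

LEMMA 2. *Let $N$ be a bounded stopping time such that, for every outcome,*

$$\min\Big\{N,\ \sum_{k\le N}\|x_k\|^2/(ps^2)\Big\}\le\delta p .$$

*If $x$ is $\mathscr F_N$-measurable, then $P(x\in\mathscr N)\le6e^{-p/125}$.*

PROOF. Let $Q$ be the law under which the observations are generated by $G_0$ in place of $G$. Under $Q$, $w$ is independent of the data. Put

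$$D_k=I-\Big(I+\sum_{j\le k}x_jx_j'/(ps^2)\Big)^{-1},\qquad t_k=w'D_kw,\qquad \mathscr G_k=\mathscr F_k\vee\sigma(w).$$

The $D_k$ increase, lie between $0$ and $I$, and satisfy $\operatorname{tr}D_N\le\delta p$.

By normal linear model theory, the $Q$-conditional law of $G_0w$ given $\mathscr G_k$ is $N(\mu_k,(1-t_k)I/p)$. Here $t_k$ is $\mathscr G_{k-1}$-measurable, and $\mu_k-\mu_{k-1}$ is conditionally $N(0,(t_k-t_{k-1})I/p)$. Since $P$ is $Q$ conditioned on $G_0w=0$, Bayes' formula shows that $dP/dQ$ on $\mathscr G_k$ equals $\varphi(\mu_k,t_k)$, where

$$\varphi(\mu,t)=(1-t)^{-q/2}\exp\{-p\|\mu\|^2/(2-2t)\}.$$

Let $\tau=1/10$, and let $\nu$ be the first $k$ such that $k=N$ or $t_{k+1}>\tau$. This is a $\mathscr G_k$-stopping time, and

$$F=\{t_N>\tau\}\cup\{(w'x)^2>\tau\|x\|^2\}\in\mathscr G_\nu .$$

Add to $\mu_\nu$ a conditionally independent $N(0,(\tau-t_\nu)I/p)$ vector, and call the sum $\mu^*$. For each vector $a$, $\exp\{ia'\mu_k+\|a\|^2t_k/2p\}$ is a bounded $Q$-martingale, so $\mu^*$ is $N(0,\tau I/p)$. By convolution, $\varphi(\mu_\nu,t_\nu)=E_Q\{\varphi(\mu^*,\tau)\mid\mathscr G_\nu\}$. The Schwarz and Jensen inequalities now give

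$$P(F)^2\le Q(F)\,E_Q\varphi(\mu^*,\tau)^2=Q(F)(1-\tau^2)^{-q/2}. \tag{2.2}$$

Let $D$ be symmetric with eigenvalues $d_i\in[0,1]$ and trace at most $\delta p$. Write $w=g/\|g\|$ with $g$ standard normal. Then

$$Q(w'Dw>\tau)\le Ee^{(g'Dg-\tau\|g\|^2)/4}=\prod_i(1+\tau/2-d_i/2)^{-1/2}\le(1+\tau/2)^{-p/2}2^{\delta p/2},$$

because $1+\tau/2-d/2\ge(1+\tau/2)2^{-d}$ on $[0,1]$. Apply this conditionally to $D_N$ and, when $x\ne0$, to $xx'/\|x\|^2$. By (2.2),

$$P(F)\le\sqrt2\,2^{\delta p/4}(1.0395)^{-p/4}.$$

Under $P$, given $G$ and the data, $w$ is still uniform on the unit sphere of the kernel. If $x\in\mathscr N$ and $w$ is within angle $\pi/4$ of $\Pi x$, then $F$ occurs. A cap of this radius has measure at least $4^{-r}$, since $4^r$ such caps cover the sphere. Hence $P(x\in\mathscr N)\le4^rP(F)\le6e^{-p/125}$. □

PROOF OF THEOREM 1. For $f(x)=A^{-1}(x-\theta)$, observing $Y_k$ amounts to observing $X_k-AY_k=\theta-A\varepsilon_k$. Let $v_i$ be the eigenvalues of $A\Sigma A'$. Apply Lemma 1 with $a=R/\sqrt p$ to each coordinate in an eigenbasis. This gives

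$$\sup_{\|\theta\|\le R}EK_n\ge\sum_{i=1}^p\sum_{k=0}^{n-1}\Big(\frac{\pi^2p}{R^2}+\frac k{v_i}\Big)^{-1}\ge\sum_{i=1}^pv_i\log\Big(1+\frac{nR^2}{\pi^2pv_i}\Big),$$

and (i) follows.

With $A=I$ and $v_i=\sigma^2/p$, the same display gives the lower bounds $R^2/\pi^2$ and $\pi^{-2}\sigma^2\log(1+nR^2/\sigma^2)$. The latter is at least a constant times $\min(nR^2,\sigma^2)$. This proves (ii) for bounded $p$. It remains to obtain the first term of (2.1) for large $p$.

Extend $w$ measurably to an orthonormal basis $U$ of the kernel of $G$, with $w$ as first column. Let $M$ be the $p\times p$ matrix with row blocks $G$ and $U'$. Define

$$\theta=Rw,\qquad f(x)=\lambda M(\tilde x-\theta),\qquad\lambda=6/\delta,$$

where $\tilde x=x$ on $\mathscr N$ and $\tilde x=x-\Pi x$ elsewhere. For $x\notin\mathscr N$ we have $\|\Pi x\|\le\|x-\Pi x\|/2\le\|x-\theta\|/2$. It follows that

$$\|x-\tilde x\|\le\tfrac12\|x-\theta\|\ \text{ for all }x,\qquad \|x\|^2+R^2\le\tfrac72\|x-\theta\|^2\ \text{ for }x\notin\mathscr N. \tag{2.3}$$

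The nonzero singular values of $G$ are distributed as those of a $q\times(p-1)$ matrix of independent $N(0,1/p)$ variables. With probability tending to one they lie in $[1-\sqrt{1-\delta}-o(1),\,2+o(1)]$ [Davidson and Szarek (2001), Theorem II.13]. Thus the event $\Omega_0=\{\|M\|\le3,\ \|M^{-1}\|\le3/\delta\}$ has probability tending to one. On $\Omega_0$, (2.3) shows that $f\in\mathscr C(\kappa_0,R)$, with $A=(\delta/3)M^{-1}$ and $\kappa_0=27/\delta$.

Let $P_1$ be the joint law of $(G,U)$ and the observations. Let $P_0$ be the corresponding law when $\tilde x=x-\Pi x$ is used for every $x$. Under $P_0$, the first $q$ coordinates of $Y_k/\lambda$ are the observations of Lemma 2, with $ps^2=\sigma^2/\lambda^2$. The other coordinates are known constants plus independent noise, and can be counted as randomization. Set

$$H=\min\{nR^2,\ \delta p\max(R^2,ps^2)\},\qquad W_k=\sum_{j\le k}(\|X_j\|^2+R^2).$$

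Take $t$ uniform on $(0,H)$ and independent of everything else. Define $N<n$ by $W_N\le t<W_{N+1}$. This stopping time satisfies the hypothesis of Lemma 2, so

$$P_0(X_{N+1}\in\mathscr N)\le\alpha=6e^{-p/125}. \tag{2.4}$$

We compare $P_0$ and $P_1$ on $(G,U,t)$ and the observations up to $N^*=\max\{k\le n:W_k\le H\}$. If $R^2\ge ps^2$, then $N^*\le\delta p$. The two experiments agree until a level falls in $\mathscr N$, so Lemma 2 bounds their total variation distance by $\delta p\alpha$. If $R^2<ps^2$, their Kullback–Leibler divergence is

$$\frac1{2s^2}E_0\sum_{k\le N^*}\|\Pi X_k\|^2\,1_{\{X_k\in\mathscr N\}}\le\frac H{2s^2}P_0(X_{N+1}\in\mathscr N)\le\frac{\delta p^2\alpha}2 .$$

In both cases the total variation distance tends to zero as $p\to\infty$, uniformly in the procedure, $n$, $R$ and $\sigma$.

By (2.4), the event $\Omega_0\cap\{X_{N+1}\notin\mathscr N\}$ therefore has $P_1$-probability at least $\frac12$ for large $p$. Given everything but $t$, the probability that $N+1=k$ is at most $(\|X_k\|^2+R^2)/H$. Hence (2.3) yields

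$$E_1(K_n1_{\Omega_0})\ge\tfrac27H\,P_1(\Omega_0,\ X_{N+1}\notin\mathscr N)\ge H/7 .$$

This is at least a constant times the first term of (2.1). □

REMARK 1. Dereziński, Epperly and Meyer (2026) proved that solving an orthogonal linear system takes order $p$ exact matrix–vector products when the transpose is unavailable. This already accounts for the term $pR^2$. The new term is $p\sigma^2$, which holds however many cheap observations are taken near the origin. Second moment bounds for likelihood ratios under adaptive queries were used by Simchowitz, El Alaoui and Recht (2018).

REMARK 2. A condition such as (1.4) is needed to avoid exponential cost. Let $\|\theta\|=R$ and fix a unit vector $v$. Put $f(x)=x-\theta$ if $\|x-\theta\|<R/2$, and $f(x)=(R+\|x\|)v$ otherwise. Then $\|x-\theta\|\le\|f(x)\|\le5\|x-\theta\|$. A ball of radius $R/2$ covers at most a fraction $2^{-p}$ of the sphere of radius $R$. For uniform $\theta$, every procedure therefore has $EK_n\ge nR^2/8$ for $n\le2^{p-1}$.

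**3. Some lemmas.** The next two lemmas are deterministic. Let $m\ge1$ and $0<b=\beta_0\le\beta_1\le\cdots$, and let $X_k$, $Y_k$ and $\theta$ be arbitrary vectors in $R^p$. Consider ridge regression of $Y$ on $X$ after adding $m$ fictitious observations at $(0,0)$:

$$\bar X_k=\frac1{m+k}\sum_{j\le k}X_j,\qquad \bar Y_k=\frac1{m+k}\sum_{j\le k}Y_j,\qquad S_k=\sum_{j\le k}X_jX_j'-(m+k)\bar X_k\bar X_k',$$

$$B_k=\Big\{\sum_{j\le k}Y_jX_j'-(m+k)\bar Y_k\bar X_k'\Big\}(S_k+\beta_kI)^{-1}. \tag{3.1}$$

With $u_k=\bar X_k-X_{k+1}$, define the prediction $\hat Y_{k+1}$ and the leverage $h_{k+1}$ by

$$\hat Y_{k+1}=\bar Y_k-B_ku_k,\qquad s_{k+1}=\frac1{m+k}+u_k'(S_k+\beta_kI)^{-1}u_k,\qquad h_{k+1}=\frac{s_{k+1}}{1+s_{k+1}} .$$

We write $e_k=X_k-\theta$, $L_n=m\|\theta\|^2+K_n$ and $\ell_n=\log(1+n/m)$. Sums without limits run over $1\le k\le n$.

LEMMA 3. *For any two matrices $A$ and $D$ of the same size, with $p$ columns,*

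$$\sum\{2(De_k)'AY_k-\|De_k\|^2\}\le m\|D\theta\|^2+\beta_n\operatorname{tr}(DD')+\sum\{h_k\|AY_k\|^2+2(1-h_k)(A\hat Y_k)'AY_k\}.$$

PROOF. Put $z_k=(1,X_k')'$ and

$$V_k=\operatorname{diag}(m,\beta_kI)+\sum_{j\le k}z_jz_j',\qquad H_k=A\sum_{j\le k}Y_jz_j',\qquad\Phi_k=\operatorname{tr}(H_kV_k^{-1}H_k').$$

Block inversion gives $z_k'V_{k-1}^{-1}z_k=s_k$ and $H_{k-1}V_{k-1}^{-1}z_k=A\hat Y_k$. Since $V_k\ge V_{k-1}+z_kz_k'$, the rank one inversion formula gives

$$\Phi_k\le\Phi_{k-1}+h_k\|AY_k\|^2+(1-h_k)\{2(A\hat Y_k)'AY_k-\|A\hat Y_k\|^2\}.$$

Also $\Phi_0=0$, and $\Phi_n\ge2\operatorname{tr}(\Gamma H_n')-\operatorname{tr}(\Gamma V_n\Gamma')$ for every $\Gamma$. Take $\Gamma=D(-\theta,I)$, so that $\Gamma z_k=De_k$. □

The recursion for $\Phi_k$ is classical [Lai and Wei (1982)]. Using it against an unknown comparison matrix resembles the analysis of the second-order perceptron [Cesa-Bianchi, Conconi and Gentile (2005)]. The device of choosing the next point so that $\hat Y_k$ vanishes is related to defensive forecasting [Vovk, Takemura and Shafer (2005)].

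LEMMA 4. *We have*

$$(m+n)\|\bar X_n-\theta\|^2\le L_n,\qquad\sum\|u_{k-1}\|^2\le2L_n. \tag{3.2}$$

*Moreover, there are numbers $g_k\ge0$, depending only on $X_1,\dots,X_k$, such that*

$$h_k\le\ell_k-\ell_{k-1}+g_k,\qquad\sum g_k\le p\log\{1+L_n/(pb)\}. \tag{3.3}$$

PROOF. The identities

$$L_n=\operatorname{tr}S_n+(m+n)\|\bar X_n-\theta\|^2,\qquad S_k-S_{k-1}=\frac{m+k-1}{m+k}u_{k-1}u_{k-1}'$$

give (3.2). Replacing all $\beta_k$ by $b$ can only increase $s_k$. After this replacement, $1+s_k=\det V_k/\det V_{k-1}$ and $\det V_k=(m+k)\det(S_k+bI)$. Since $h_k\le\log(1+s_k)$, we may take

$$g_k=\log\det(S_k+bI)-\log\det(S_{k-1}+bI).$$

The sum of the $g_k$ is $\log\det(I+S_n/b)$, and the arithmetic–geometric mean inequality completes the proof. □

We also need three standard facts about the errors. A sequence is *predictable* if its $k$th term is a function of $\varepsilon_1,\dots,\varepsilon_{k-1}$.

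LEMMA 5. (i) *If $c_k>0$ is a nonincreasing sequence of constants, then*

$$E\sup_kc_k^2\Big\|\sum_{j\le k}\varepsilon_j\Big\|^2\le16\sigma^2\sum_{k\ge1}c_k^2 .$$

(ii) *For predictable vectors $v_k$, $\ \sum v_k'\varepsilon_k=o(\sum\|v_k\|^2)+O(1)$ a.s.*

(iii) *For predictable $g_k\ge0$, $\ \sum g_k\|\varepsilon_k\|^2=O\{(1+\sum g_k)^2\}$ a.s.*

PROOF. Partial summation bounds $c_k\|\sum_{j\le k}\varepsilon_j\|$ by $2\max_{i\le k}\|\sum_{j\le i}c_j\varepsilon_j\|$, so (i) follows from Doob's inequality. The martingale with increments $v_k'\varepsilon_k/(1+\sum_{j\le k}\|v_j\|^2)$ is bounded in $L^2$, and partial summation gives (ii). For (iii), the series with terms $g_k\|\varepsilon_k\|^2/(1+\sum_{j\le k}g_j)^2$ has expectation at most $\sigma^2$. □

**4. An iterated least squares scheme and its cost.** Take the initial level $X_1$ as origin. Choose constants $T\ge1$, $m\ge T^4p$ and $b>0$, and put

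$$T_k=T(1+k/m)^{1/4},\qquad\beta_k^*=\max_{j\le k}T_j^3\|\bar Y_j\|^2,\qquad\beta_k=\max(b,\beta_k^*). \tag{4.1}$$

With $B_k$ as in (3.1), the scheme is

$$X_{k+1}=\bar X_k-u_k. \tag{4.2}$$

Here $u_k=B_k^{-1}\bar Y_k$, shortened to length $T_k\|\bar Y_k\|$ if it is longer. If $B_k$ is singular, $u_k$ is a measurably chosen null vector of $B_k$ of that length. No probing observations are taken.

Either $\hat Y_{k+1}=0$, or $\|u_k\|=T_k\|\bar Y_k\|$ and $\|\hat Y_{k+1}\|\le\|\bar Y_k\|$. Since $m+k\ge T_k$, we obtain

$$\|u_k\|\le T_k\|\bar Y_k\|,\qquad\|\hat Y_{k+1}\|\le\|u_k\|/T_k,\qquad h_{k+1}\le2/T_k. \tag{4.3}$$

THEOREM 2. *Assume (1.3), and let $T\ge28\kappa^2$ and $b\ge4\sigma^2$. For every $n$ and every direction $A$ with $\|A\|\le1$,*

$$EK_n\le\operatorname{tr}(A\Sigma A')\{\ell_n+p\log(1+\ell_n/p)\}+3m\|X_1-\theta\|^2+7pb. \tag{4.4}$$

COROLLARY. *Let the errors be $N(0,(\sigma^2/p)I)$ with $\sigma>0$, and let $\kappa\ge\kappa_0$. The minimax expected cost over $\mathscr C(\kappa,R)$ lies between $c\psi$ and $C_\kappa\psi$ for all $p$, $n$, $R$ and $\sigma$, where $C_\kappa$ depends only on $\kappa$.*

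THEOREM 3. *Assume (1.3), and assume that $f$ has a direction, of any norm. Let $T\ge1$, $m\ge T^4p$ and $b>0$ be arbitrary. Then $X_n\to\theta$ and $K_n=O(\log n)$ a.s. If $D$ and $A$ are matrices such that*

$$\{D(x-\theta)\}'Af(x)\ge\|D(x-\theta)\|^2-o(\|x-\theta\|^2)\qquad\text{as }x\to\theta, \tag{4.5}$$

*then*

$$\limsup_{n\to\infty}\frac1{\log n}\sum\|D(X_k-\theta)\|^2\le\operatorname{tr}(A\Sigma A')\quad\text{a.s.} \tag{4.6}$$

*In particular, if $f$ has a derivative $B$ at $\theta$, then almost surely every limit point of $(\log n)^{-1}\sum(X_k-\theta)(X_k-\theta)'$ is at most $B^{-1}\Sigma(B^{-1})'$ in the order of nonnegative definite matrices.*

Both theorems rest on one pathwise inequality. Define

$$J_n=\frac{m\|\theta\|^2}T+\sum\frac{\|e_k\|^2}{T_{k-1}},\qquad \xi=\sup_k\frac{\|\sum_{j\le k}\varepsilon_j\|^2}{(m+k)T_k},\qquad\zeta_k=h_kf(X_k)+(1-h_k)\hat Y_k .$$

Note that $J_n\le L_n/T$, and that $e_k$, $h_k$ and $\zeta_k$ are predictable.

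LEMMA 6. *Under (1.3), for every outcome and all $A$ and $D$,*

$$\begin{aligned}\sum\{2(De_k)'Af(X_k)-\|De_k\|^2\}\le{}&m\|D\theta\|^2+\beta_n\operatorname{tr}(DD')+5\kappa^2\|A\|^2J_n\\&+\sum h_k\|A\varepsilon_k\|^2+2\sum(A\zeta_k-De_k)'A\varepsilon_k .\end{aligned} \tag{4.7}$$

*Moreover,*

$$\beta_n^*\le\frac{2T^4}m(\kappa^2J_n+\xi),\qquad E\xi\le\frac{64\sigma^2}T,\qquad\sum\|\zeta_k\|^2\le\frac{12\kappa^2}{T^2}L_n. \tag{4.8}$$

PROOF. Substitute (1.1) in Lemma 3. By (4.3),

$$\sum h_k\|f(X_k)\|^2\le2\kappa^2J_n .$$

Partial summation of the second inequality in (3.2) gives $\sum\|u_{k-1}\|^2/T_{k-1}\le2J_n$. By (4.3) and the Schwarz inequality,

$$2\sum\|\hat Y_k\|\,\|f(X_k)\|\le2\sqrt2\,\kappa J_n .$$

These two bounds prove (4.7).

Next, $T_k^3/(m+k)=T^4/(mT_k)$ and

$$(m+k)\|\bar Y_k\|^2\le2\kappa^2K_k+2T_k\xi .$$

Since $K_k/T_k\le J_n$ for $k\le n$, the first part of (4.8) follows. The second follows from Lemma 5(i) and

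$$\sum_{k\ge1}\frac1{(m+k)T_k}\le\frac4T. \tag{4.9}$$

The third follows from (3.2) and $\|\zeta_k\|\le(2\kappa\|e_k\|+\|u_{k-1}\|)/T$. □

PROOF OF THEOREM 2. By (1.3), (4.3) and induction, each $X_k$ is square integrable. The last sum in (4.7) therefore has mean zero. Put

$$\gamma=\operatorname{tr}(A\Sigma A')\le\sigma^2,\qquad\Delta=2m\|\theta\|^2+3pb .$$

Take $D=I$ in (4.7). Its left side is at least $K_n$, by (1.4). By (4.8) and $m\ge T^4p$,

$$pE\beta_n\le pb+2\kappa^2EJ_n+128\sigma^2/T\le3pb+2\kappa^2EJ_n .$$

Using (3.3) and Jensen's inequality, we obtain

$$EL_n\le\Delta+\gamma\ell_n+7\kappa^2EJ_n+p\gamma\log\{1+EL_n/(pb)\}. \tag{4.10}$$

Each of the last two terms is at most $EL_n/4$. Hence, for all $n$,

$$EL_n\le2\Delta+2\gamma\ell_n. \tag{4.11}$$

We now use (4.11) to improve those two terms. Partial summation and (4.9) give

$$EJ_n\le\frac{2\Delta}T+2\gamma\sum\frac{\ell_k-\ell_{k-1}}{T_{k-1}}\le\frac{2\Delta+10\gamma}T ,$$

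so $7\kappa^2EJ_n\le\Delta/2+b$. Also, since $\gamma\le b/4$,

$$p\gamma\log\{1+EL_n/(pb)\}\le p\gamma\log(1+\ell_n/p)+\Delta/2 .$$

Insert these bounds in (4.10) and subtract $m\|\theta\|^2$. This gives (4.4). □

PROOF OF THE COROLLARY. The lower bound is Theorem 1(ii). For the upper bound, take $T=28\kappa^2$, $b=4\sigma^2$ and $m=\max(T^4p,\sigma^2/R^2)$. Then (4.4) is at most a multiple, depending only on $\kappa$, of

$$p(R^2+\sigma^2)+\sigma^2\log(1+nR^2/\sigma^2).$$

The procedure $X_k\equiv0$ costs at most $nR^2$. Use the one with the smaller bound. □

PROOF OF THEOREM 3. Call a sequence *negligible* if, almost surely, for every $\eta>0$ its absolute value is at most $\eta L_n+O(1)$. Fix $A$ and $D$.

Since $T_k\to\infty$, $J_n$ is negligible, and by (4.8) so is $\beta_n$. The last sum in (4.7) is negligible by Lemma 5(ii) and (4.8). By (3.3) and Lemma 5(iii), so is $\sum g_k\|A\varepsilon_k\|^2$. The strong law and partial summation give

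$$\sum(\ell_k-\ell_{k-1})\|A\varepsilon_k\|^2=\{\operatorname{tr}(A\Sigma A')+o(1)\}\log n\quad\text{a.s.}$$

Thus the right side of (4.7) is at most $\{\operatorname{tr}(A\Sigma A')+o(1)\}\log n$ plus a negligible term.

Taking $D=I$ and any direction $A$, we get $L_n=O(\log n)$ a.s. Negligible terms are therefore $o(\log n)$. By (3.2), (1.3) and the law of the iterated logarithm, $\bar X_n-\theta$ and $\bar Y_n$ are $O\{(n^{-1}\log n)^{1/2}\}$ a.s. Since $T_n=O(n^{1/4})$, (4.3) shows that $X_n\to\theta$.

Under (4.5), the left side of (4.7) is now at least $\sum\|De_k\|^2-o(\log n)$. This proves (4.6).

Finally, a derivative $B$ at $\theta$ is nonsingular by (1.4). Apply (4.6) with $D=v'$ and $A=v'B^{-1}$, for $v$ in a countable dense subset of $R^p$. □

REMARK 3. If $A$ is known, one may use $X_{k+1}=X_k-AY_k/(m+k)$ with $m\ge2\kappa^2$. Then $a_k=E\|e_k\|^2$ satisfies

$$(m+k)a_{k+1}\le(m+k-1)a_k-a_k/2+\sigma^2/(m+k).$$

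So $EK_n\le2m\|X_1-\theta\|^2+2\sigma^2\ell_n$, which gives the upper bound (2.1) with $p$ replaced by $1$. In the setting of the Corollary, ignorance of the direction thus multiplies the initial cost $R^2+\sigma^2$ by the dimension. By Theorems 1(i) and 2, it leaves the worst case coefficient of $\log n$ unchanged.

REMARK 4. The last assertion of Theorem 3 attains, as an upper bound, the cost matrix of Wei (1987). It requires a derivative only at $\theta$. We do not prove analogues of his central limit theorem and law of the iterated logarithm. Nor have we optimized the dependence on $\kappa$; our choice of $m$ is of order $\kappa^8p$.

**5. Directions that turn.** When $p>1$, the direction may rotate as the root is approached. In place of (1.4), assume that for some $\Lambda>1$ and each $\rho>0$ there is a matrix $A_\rho$ with $\|A_\rho\|\le1$ and

$$(x-\theta)'A_\rho f(x)\ge\|x-\theta\|^2\qquad\text{for }\rho/\Lambda\le\|x-\theta\|\le\rho. \tag{5.1}$$

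For example, let $p=2$ and $\omega>0$, and let $f(x)$ be the vector $2(x-\theta)$ rotated through the angle $\omega\log\|x-\theta\|$. Then (5.1) holds with $\log\Lambda=2\pi/(3\omega)$. Yet (1.4) fails for every matrix in every neighborhood of $\theta$, because $f(x)/\|x-\theta\|$ reverses its sign repeatedly along each ray.

We run (4.2) in stages $j=0,1,\dots$. For a constant $d$, stage $j$ uses the parameters $T$, $b$ and $m_j=m(\Lambda/d)^j$, and takes $\lfloor m_j\Lambda\rfloor$ observations. Each stage after the first discards the old data and takes the final value of $\bar X$ in the preceding stage as its initial level and origin.

THEOREM 4. *Let $0<\eta\le1$, $T=112\kappa^2/\eta$, $d=8/\eta$, $m\ge T^4p$ and $b\ge4\sigma^2$, $b>0$. There are constants $C$ and $\Lambda_0$, depending only on $\kappa$ and $\eta$, such that, if (1.3) and (5.1) hold with $\Lambda\ge\Lambda_0$, then for every $n$,*

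$$EK_n\le(1+\eta)\sigma^2\ell_n+4m\|X_1-\theta\|^2+Cpb\Big(1+\frac{\ell_n}{\log\Lambda}\Big).$$

PROOF. Put $\delta=\eta/4$. First consider a single stage, with parameter $m$ and $n\le m\Lambda$ observations. Let $\rho=\max_{k\le n}\|e_k\|$; we may suppose that $\rho>0$. Since (4.7) holds pathwise, we may apply it with $D=I$ and the random matrix $A=A_\rho$.

Only levels with $\|e_k\|<\rho/\Lambda$ can violate (5.1). The left side of (4.7) is therefore at least

$$K_n-2n(1+\kappa)\rho^2/\Lambda^2\ge K_n-4\kappa m\rho^2/\Lambda .$$

By (3.2), (4.1) and (4.3), $m\rho^2\le2L_n+2m\beta_n^*/T$. Hence (4.8) gives

$$mE\rho^2\le6\kappa^2T^2EL_n+256T^2\sigma^2 .$$

The last term of (4.7) no longer has mean zero. With $\|\cdot\|_F$ the Frobenius norm, it is at most

$$2\sqrt p\,\Big\{\Big\|\sum\varepsilon_k\zeta_k'\Big\|_F+\Big\|\sum\varepsilon_ke_k'\Big\|_F\Big\},$$

whatever the matrix $A$ of norm at most one. By (4.8) and orthogonality of martingale differences, this bound has expectation at most $4(p\sigma^2EL_n)^{1/2}$. We also have $\|A\varepsilon_k\|\le\|\varepsilon_k\|$.

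All the bounds are now free of $A$, and we take expectations as in (4.10):

$$\begin{aligned}EL_n\le{}&2m\|\theta\|^2+\sigma^2\ell_n+Cpb+\Big(\frac{7\kappa^2}T+\frac{24\kappa^3T^2}\Lambda\Big)EL_n\\&+p\sigma^2\log\{1+EL_n/(pb)\}+4(p\sigma^2EL_n)^{1/2}.\end{aligned}$$

Choose $\Lambda_0\ge\max(d^2,96\kappa^3T^2/\delta)$. The coefficient of $EL_n$ in the first line is then at most $\delta/2$. Each term in the second line is at most $\delta EL_n/4+Cpb$. Consequently,

$$(1-\delta)EL_n\le2m\|X_1-\theta\|^2+\sigma^2\ell_n+Cpb. \tag{5.2}$$

Now let the $n$th observation of the whole procedure fall in stage $i$. Let $q_j$ be the expectation of $L$ at the end of stage $j$, with stage $i$ stopped at that observation. Let $r_j$ be the expected squared distance from $\theta$ of the initial level of stage $j$. By (3.2),

$$2m_{j+1}r_{j+1}\le\frac{2m_{j+1}q_j}{m_j\Lambda}=\delta q_j\qquad(j<i).$$

Apply (5.2) conditionally to each stage and sum. Since $EK_n\le\sum_{j\le i}q_j$, we get

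$$(1-2\delta)EK_n\le2m\|X_1-\theta\|^2+\sigma^2\{i\log(1+\Lambda)+\log(1+n/m_i)\}+C(i+1)pb .$$

If $i\ge1$, the preceding stage had at least $m_i$ observations. Thus $m_i\le m+n$ in all cases, and so

$$i\le\frac{\ell_n}{\log(\Lambda/d)}\le\frac{2\ell_n}{\log\Lambda}.$$

The expression in braces is at most

$$\log\{(m_i+n)/m\}+i\log(2d)\le\ell_n+\log2+i\log(2d).$$

Since $(1-2\delta)^{-1}\le1+\eta\le2$, the theorem follows. □

REMARK 5. Take $b=4\sigma^2$. The coefficient of $\log n$ in Theorem 4 is then $\sigma^2(1+\eta+4Cp/\log\Lambda)$. For normal errors it is nearly minimax when $\eta$ is small and $\log\Lambda$ is large compared with $Cp$, by Theorem 1(i) with $A=I$. We have not shown that a term of order $p/\log\Lambda$ is necessary, and the case $\Lambda<\Lambda_0$ remains open.
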